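# A Pigeonhole Proof of the Left Invertibility Conditions for Linear Systems with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear system is left sparse invertible if its zero-state response determines every input sequence that is sparse at each time. Poe, Mallada and Vidal gave geometric, rank-based and spectral conditions for this property. Their central step is that the weakly unobservable set is a finite union of subspaces, reached after finitely many steps of a recursion. We give a short, self-contained proof of this step from the pigeonhole principle and a dimension count, which also bounds the number of steps by an explicit, tower-type function. The geometric and rank-based characterizations then follow in a few lines, with the strict bound on the delay corrected to a non-strict one. We prove the spectral characterization with two corrections: finiteness of the strongly reachable arrangement becomes part of the condition, and a longer range of periods is tested. Examples with two states show that the uncorrected statements are false.

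## I. Introduction

A dynamical system is often observed in order to learn what is driving it. The first question is then whether two different inputs can produce the same measurements. A system for which this cannot happen is called *left invertible*.

For linear systems with unconstrained inputs, there are three classical tests [1], [2]. The first intersects the weakly unobservable and strongly reachable subspaces. The second compares the ranks of consecutive block Toeplitz matrices and gives the delay of an inverse. The third examines the Rosenbrock matrix.

When only a few input channels are active at a time, recovery may be possible although these tests fail. Finite-horizon recovery was studied in [3], [4], and the area is surveyed in [5]. Poe, Mallada and Vidal [6] extended the three tests to sparse inputs over an infinite horizon. Their main result consists of these characterizations [6, Props. 3, 4, 6] and the finiteness statement behind them [6, Prop. 1].

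The difficulty is in the finiteness statement. The usual recursion for the weakly unobservable subspace now produces unions of subspaces, and dimension alone no longer forces it to stop. The proof in [6] orders such unions by their dimension vectors and runs a nested induction. The closest alternative we know is due to Li, Yu and Ying [7, Lemma 6], who showed in work on quantum programs that every descending chain of finite unions of subspaces stabilizes. Neither argument states a bound on the stopping time, and [6, Sec. V-A] asks for one.

In this work we avoid chains of unions and look at one support pattern at a time. If a pattern $w$ occurs twice, either its second occurrence lowers the dimension of a certain subspace, or the output can be held at zero forever. The nested repetitions we use are those of Zimin words [8], [9], and the block count is the standard proof that they are unavoidable (see [10]). Similar repetitions give pumping lemmas for matrix products [11], [12, Lemma 18]. We apply this device to zero-output trajectories and assume no result from these works. Our contributions are as follows:

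1. We prove the finiteness statement [6, Prop. 1] by one pigeonhole argument, with an explicit bound on the stopping time.
2. We deduce the geometric and rank-based characterizations [6, Props. 3, 4], by shortened versions of the arguments given there. The delay is at most the stopping time.
3. We prove a corrected spectral characterization. It requires the strongly reachable set to be a finite union of subspaces, which we show is the case for every left sparse invertible system.
4. We give counterexamples to three assertions of [6]: that the strongly reachable set is always a finite union (Prop. 2), the range of periods in Prop. 6, and the strict delay bound in Prop. 4. These account for all the corrections above.

## II. Preliminaries

Section II-A fixes notation, Section II-B recalls the classical theory, and Section II-C records the one fact about subspace arrangements that we need.

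### A. Notation

For $S\subseteq\{1,\dots,m\}$, let $\langle S\rangle\subseteq\mathbb R^m$ be the subspace of vectors supported in $S$. Let $\Delta_r$ be the family of such sets with $|S|\le r$. Then $\langle\Delta_r\rangle:=\bigcup_{S\in\Delta_r}\langle S\rangle$ is the set of $r$-sparse vectors. The matrix $M_S$ consists of the columns of $M$ indexed by $S$.

A *pattern* is a finite word $w=S_0S_1\cdots S_{N-1}\in\Delta_r^N$. We write $vw$ for concatenation and $\sigma(w)$ for $w$ without its first letter. A *factor* of $w$ is a nonempty string of consecutive letters of $w$.

### B. Linear Systems

We fix a real system $\Sigma=(A,B,C,D)$ with $n$ states and $m$ inputs:
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k .$$
If $U$ stacks $u_0,\dots,u_{N-1}$, then the stacked outputs are $\mathcal O_Nx_0+\Gamma_NU$ and the final state is $A^Nx_0+\mathcal C_NU$. Here $\mathcal O_N$ stacks $C,CA,\dots,CA^{N-1}$, and
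$$\mathcal C_N=\begin{bmatrix}A^{N-1}B&\cdots&AB&B\end{bmatrix},\qquad \Gamma_1=D,\qquad \Gamma_{N+1}=\begin{bmatrix}D&0\\ \mathcal O_NB&\Gamma_N\end{bmatrix}.$$
For $w=S_0\cdots S_{N-1}$, we obtain $\Gamma_w$ and $\mathcal C_w$ by keeping the columns indexed by $S_k$ in block column $k$. An empty matrix has rank zero.

The classical result is stated for comparison, and none of our proofs uses it. The subspaces in it are the case $r=m$ of Definition 4 below.

**Theorem 1 (Left Invertibility [1], [2]).** *For unconstrained inputs, the following are equivalent:*

1. *The zero-state response of $\Sigma$ is injective.*
2. *$\mathcal T(m)\cap\mathcal V(m)=0$ and $\ker B\cap\ker D=0$.*
3. *$\operatorname{rank}\Gamma_{N+1}-\operatorname{rank}\Gamma_N=m$ for some $N$.*
4. *$\begin{bmatrix}A-zI&B\\ C&D\end{bmatrix}$ has rank $n+m$ for some $z\in\mathbb C$.*

### C. Subspace Arrangements

**Definition 1 (Finite Subspace Arrangement).** A *finite subspace arrangement* is a union $\mathcal A$ of finitely many subspaces of $\mathbb R^n$. Its *size* $c(\mathcal A)$ is the least number of subspaces whose union is $\mathcal A$.

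The following standard fact is needed only for the spectral characterization.

**Lemma 1.** *A subspace of $\mathbb R^n$ covered by finitely many subspaces is contained in one of them.*

*Proof.* Let $b_1,\dots,b_d$ be a basis of the covered subspace. One of the covering subspaces contains $\sum_j t^{j-1}b_j$ for $d$ distinct real values of $t$. By the Vandermonde determinant, these $d$ vectors are independent. ∎

## III. Invertibility of Linear Systems with Sparse Inputs

**Definition 2 (Left Sparse Invertibility [6]).** $\Sigma$ is *left $s$-sparse invertible* if distinct input sequences with values in $\langle\Delta_s\rangle$ produce distinct output sequences from $x_0=0$.

**Definition 3 (Null Trajectory).** A *null trajectory* at level $r$ is a finite or infinite trajectory of $\Sigma$ whose inputs are all $r$-sparse and whose outputs are all zero. It *follows* $w=S_0\cdots S_{N-1}$ if it has $N$ steps and $u_k\in\langle S_k\rangle$ for each $k$.

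Null trajectories can be cut and concatenated, and those that follow a given pattern form a vector space. Also, the differences of two $s$-sparse vectors are exactly the $2s$-sparse vectors. By linearity, we obtain:

> $(\ast)$ $\Sigma$ is left $s$-sparse invertible if and only if every infinite null trajectory at level $2s$ that starts at $0$ has zero input.

### A. Geometric Characterization

**Definition 4 (Weakly Unobservable and Strongly Reachable Sets [6]).** At level $r$:

- $\mathcal V(r)$ is the set of initial states of infinite null trajectories, and $\mathcal V_N(r)$ is the set of initial states of $N$-step null trajectories.
- $\mathcal T_N(r)$ is the set of final states of $N$-step null trajectories from $0$, and $\mathcal T(r):=\bigcup_N\mathcal T_N(r)$.

For a pattern $w$ of length $N$, the initial states of the null trajectories that follow $w$ form a subspace
$$V_w=\mathcal O_N^{-1}(\operatorname{im}\Gamma_w).$$
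Thus $\mathcal V_0(r)=\mathbb R^n$, and $\mathcal V_N(r)=\bigcup_{w\in\Delta_r^N}V_w$ is a finite subspace arrangement.

**Proposition 1.** *Let $q=|\Delta_r|$, and define*
$$L_0=1,\qquad L_{k+1}=L_k\,(q^{L_k}+1).$$
*Then $\mathcal V_N(r)=\mathcal V(r)$ for all $N\ge L_n$. In particular, $\mathcal V(r)$ is a finite subspace arrangement.*

*Proof.* Write $\mathcal V=\mathcal V(r)$, and call a nonempty pattern $w$ *bad* if $V_w\not\subseteq\mathcal V$. Since $\mathcal V\subseteq\mathcal V_{N+1}(r)\subseteq\mathcal V_N(r)$, it suffices to show that no pattern of length $L_n$ is bad.

(a) *Every factor of a bad pattern is bad.* A null trajectory that follows a pattern with factor $w$ passes through $V_w$. If $V_w\subseteq\mathcal V$, it can be continued forever from there, so its initial state lies in $\mathcal V$.

(b) *If $w$ is bad, then $V_{wvw}\subsetneq V_w$ for every pattern $v$, possibly empty.* The inclusion holds because $w$ is a prefix of $wvw$. If it were an equality, every state of $V_w$ could follow $wv$ with zero output and arrive back in $V_w$. Repeating this forever would give $V_w\subseteq\mathcal V$.

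(c) *Every bad pattern of length $L_k$ has a factor $w$ with $\dim V_w\le n-k$.* This is trivial for $k=0$. Cut a bad pattern of length $L_{k+1}$ into $q^{L_k}+1$ blocks of length $L_k$. Two of the blocks are equal. By (a) and induction, this block has a bad factor $w$ with $\dim V_w\le n-k$. The two copies of $w$ are disjoint, so the pattern has a factor $wvw$. By (b), $\dim V_{wvw}\le n-k-1$.

By (c), a bad pattern of length $L_n$ would have a factor with $V_w=0\subseteq\mathcal V$, contradicting (a). ∎

The *weak observability index* $\nu_r$ is the least $N$ with $\mathcal V_N(r)=\mathcal V(r)$, so $\nu_r\le L_n$. Splitting off the first step of a trajectory gives the recursion of [6]:
$$\mathcal V_{N+1}(r)=\{x:\ Cx+Du=0\text{ and }Ax+Bu\in\mathcal V_N(r)\text{ for some }u\in\langle\Delta_r\rangle\}.$$
Once two consecutive terms agree, all later ones do. Hence $\nu_r$ is also the first $N$ with $\mathcal V_N(r)=\mathcal V_{N+1}(r)$.

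For the rest of this section, null trajectories are at level $2s$.

**Proposition 2.** *The following are equivalent:*

1. *$\Sigma$ is left $s$-sparse invertible.*
2. *$\mathcal T(2s)\cap\mathcal V(2s)=0$, and $\ker\begin{bmatrix}B_S\\ D_S\end{bmatrix}=0$ for all $S\in\Delta_{2s}$.*
3. *No nonzero $u\in\langle\Delta_{2s}\rangle$ satisfies $Du=0$ and $Bu\in\mathcal V(2s)$.*

*Proof.* $(1\Rightarrow2)$ A point of $\mathcal T(2s)\cap\mathcal V(2s)$ lies on an infinite null trajectory from $0$, so it is zero by $(\ast)$. If $u$ is $2s$-sparse with $Bu=0$ and $Du=0$, then $(\ast)$ applied to the input $(u,0,0,\dots)$ gives $u=0$.

$(2\Rightarrow3)$ If $u$ is $2s$-sparse and $Du=0$, then $Bu\in\mathcal T(2s)$. If also $Bu\in\mathcal V(2s)$, then $Bu=0$, and hence $u=0$.

$(3\Rightarrow1)$ Suppose an infinite null trajectory from $0$ has a first nonzero input $u$. This input is applied at the state $0$, so $Du=0$ and $Bu\in\mathcal V(2s)$, contradicting 3. Now apply $(\ast)$. ∎

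### B. Rank-Based Characterization

Replacing $\mathcal V(2s)$ by $\mathcal V_N(2s)$ in condition 3 turns it into a rank test.

**Proposition 3.** *$\Sigma$ is left $s$-sparse invertible if and only if there is an $N$ such that*
$$\operatorname{rank}\Gamma_w-\operatorname{rank}\Gamma_{\sigma(w)}=|S_0|\quad\text{for all } w=S_0\cdots S_N\in\Delta_{2s}^{N+1}.\tag{1}$$
*In that case (1) holds with $N=\nu_{2s}$.*

*Proof.* The vectors of $\ker\Gamma_w$ whose first block is zero form a copy of $\ker\Gamma_{\sigma(w)}$. By rank–nullity, the equation in (1) says that the two kernels have the same dimension, that is, that every vector of $\ker\Gamma_w$ has first block zero. So (1) is equivalent to:
$$\text{every $(N+1)$-step null trajectory from $0$ has } u_0=0.\tag{2}$$
This says that no nonzero $u\in\langle\Delta_{2s}\rangle$ has $Du=0$ and $Bu\in\mathcal V_N(2s)$. Since $\mathcal V(2s)\subseteq\mathcal V_N(2s)$, it implies condition 3 of Proposition 2. For $N=\nu_{2s}$ it is exactly that condition. ∎

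By (2), condition (1) means that the outputs $y_0,\dots,y_N$ of the zero-state response to an $s$-sparse input determine $u_0$. The least such $N$ is the *inherent $s$-sparse delay* $d_s$. For a left $s$-sparse invertible system we have shown that
$$d_s\le\nu_{2s}\le L_n,\qquad\text{where } q=|\Delta_{2s}|.$$

**Corollary 1.** *If $\Sigma$ is left $s$-sparse invertible, then $\mathcal T(2s)=\mathcal T_{d_s}(2s)$, and this set is a finite subspace arrangement.*

*Proof.* By (2), a null trajectory from $0$ with more than $d_s$ steps begins with a zero step, which can be deleted. One with fewer steps can be padded with initial zero steps. Finally, $\mathcal T_{d_s}(2s)$ is the union of the subspaces $\mathcal C_w\ker\Gamma_w$ over $w\in\Delta_{2s}^{d_s}$. ∎

### C. Spectral Characterization

Let the columns of $\Psi$ be a basis of a subspace of $\mathbb R^n$, and let $w$ have length $\tau\ge1$. Following [6], consider the pencil
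$$R_{\Psi,w}(z)=\begin{bmatrix}(A^\tau-zI)\Psi&\mathcal C_w\\ \mathcal O_\tau\Psi&\Gamma_w\end{bmatrix}.$$
A kernel vector $(\xi,U)$ describes a complex zero-output trajectory that follows $w$ from $x=\Psi\xi$ to $zx$.

**Proposition 4.** *If $\mathcal T(2s)$ is not a finite subspace arrangement, then $\Sigma$ is not left $s$-sparse invertible. Otherwise, write $\mathcal T(2s)=\bigcup_{i=1}^{\ell}\operatorname{im}\Psi_i$, where each $\Psi_i$ has independent columns. Then the following are equivalent:*

1. *$\Sigma$ is left $s$-sparse invertible.*
2. *$R_{\Psi_i,w}(z)$ has full column rank for all $i$, all $z\in\mathbb C$, and all $w\in\Delta_{2s}^\tau$ with $\tau\ge1$.*
3. *The same holds for $1\le\tau\le\ell\cdot c(\mathcal V(2s))$.*

*Proof.* The first sentence is Corollary 1, and $(2\Rightarrow3)$ is immediate.

$(1\Rightarrow2)$ Let $(\xi,U)$ be a kernel vector and put $x=\Psi_i\xi$. Starting from $x$, the input blocks $U,zU,z^2U,\dots$ give zero output forever. The real and imaginary parts of this trajectory are infinite null trajectories that start in $\operatorname{im}\Psi_i\subseteq\mathcal T(2s)$. Each is therefore the tail of an infinite null trajectory from $0$, and vanishes by $(\ast)$. Thus $U=0$ and $\xi=0$.

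$(3\Rightarrow1)$ We check condition 2 of Proposition 2. For $\tau=1$, the last block column of the pencil is $\begin{bmatrix}B_S\\ D_S\end{bmatrix}$, which gives the kernel condition.

Suppose that $\mathcal Z=\mathcal T(2s)\cap\mathcal V(2s)\ne0$. Intersect the subspaces of the two arrangements pairwise and discard the zero intersections. This writes $\mathcal Z$ as a union of at most $\ell\cdot c(\mathcal V(2s))$ nonzero subspaces $Z_j$, each inside some $\operatorname{im}\Psi_i$.

Every point of $\mathcal Z$ starts an infinite null trajectory, and that trajectory stays in $\mathcal Z$. So each $Z_j$ is covered by the finitely many subspaces
$$\{x:\ Cx+Du=0\text{ and }Ax+Bu\in Z_h\text{ for some }u\in\langle S\rangle\},$$
indexed by the pairs $(S,h)$. By Lemma 1, a single pair $(S,h)$ serves all of $Z_j$. Choose one for each $j$. The map $j\mapsto h$ has a cycle, of length $\tau\le\ell\cdot c(\mathcal V(2s))$. This gives a subspace $Z=Z_j$ and a pattern $w$ of length $\tau$ such that every state of $Z$ can follow $w$ back into $Z$ with zero output.

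Choose such inputs on a basis of $Z$ and extend them to a linear map $F$ on $Z$. Then $\mathcal O_\tau+\Gamma_wF$ vanishes on $Z$, and $A^\tau+\mathcal C_wF$ maps $Z$ into itself. Since $Z\neq0$, the latter map has an eigenvector $x=\Psi_i\xi$ in the complexification of $Z$, with some eigenvalue $z$. Then $(\xi,Fx)$ is a nonzero kernel vector of $R_{\Psi_i,w}(z)$, contradicting 3. ∎

The passage from a feedback to an eigenvector is taken from [6]. The cycle, however, is found there among the subspaces of $\mathcal T(2s)$, by noting that one trajectory visits one of them twice. That does not show that the whole subspace can be steered back to itself, which is why we work in $\mathcal T(2s)\cap\mathcal V(2s)$.

The separate criterion for periodic supports [6, Prop. 5] is Theorem 1 applied to the systems $(A^\tau,\mathcal C_w,\mathcal O_\tau,\Gamma_w)$, and is unaffected.

## IV. Examples: Why the Corrections Are Needed

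In all three examples $n=2$ and $s=1$, so a null trajectory may use two input channels per step. We write the state as $(a,b)$. The descriptions of the possible steps hold over $\mathbb C$ as well as over $\mathbb R$.

### A. An Infinite Strongly Reachable Set

Consider the system with inputs $\alpha,\beta,\gamma$ given by
$$a^+=a+\gamma,\qquad b^+=2b+\gamma,\qquad y=(a-\alpha,\ b-\beta).$$
Zero output forces $\alpha=a$ and $\beta=b$. At the origin $\gamma$ is free, and the next state is $\gamma(1,1)$. When $ab\ne0$, both available channels are in use, so $\gamma=0$ and the next state is $(a,2b)$. Hence
$$\mathcal T(2)=\bigcup_{k\ge0}\operatorname{span}\{(1,2^k)\}.$$
This is not a finite subspace arrangement, contrary to [6, Prop. 2]. By Corollary 1, the system is not left $1$-sparse invertible.

Nevertheless, every pencil built on one of these lines has full column rank, for every period. A null trajectory from a nonzero point of a line moves to nonzero points of other lines, and one from the origin ends there only if its input is zero. So the finiteness requirement cannot be removed from Proposition 4.

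### B. The Range of Periods

Consider the system with six inputs given by
$$a^+=b+\gamma_1,\qquad b^+=a+\gamma_2,\qquad y=(a-\alpha_1,\ a-\alpha_2,\ b-\beta_1,\ b-\beta_2).$$
At the origin $\gamma_1$ and $\gamma_2$ are free, so $\mathcal T(2)=\mathbb R^2$, which has size $1$. At a nonzero point of a coordinate axis, zero output uses both available channels, and the coordinates are swapped. Off the axes, zero output is impossible. Thus $\mathcal V(2)$ is the union of the two axes, and the system is not left $1$-sparse invertible.

The test in [6, Prop. 6] checks only $\tau\le c(\mathcal T(2))=1$, and this system passes it. Indeed, a step from $x\ne0$ changes axis and cannot end at a multiple of $x$, while a step from $0$ to $0$ has zero input. The rank first drops at $\tau=2=c(\mathcal T(2))\,c(\mathcal V(2))$, with $z=1$. So the range in Proposition 4 is attained here.

### C. The Delay

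Take $A=D=0$ and $B=C=I_2$, so that $y_{k+1}=u_k$. Then $\mathcal V_1(2)=0$ and $\nu_2=1$. Condition (1) holds for $N=1$ and fails for $N=0$. Hence $d_1=\nu_2$, and the strict inequality $N<\nu_{2s}$ in [6, Prop. 4] must be replaced by $N\le\nu_{2s}$.

## V. Discussion

### A. Comparison with Chain Arguments

Proposition 1 without its bound can also be obtained by showing that every descending chain of arrangements stabilizes, and then identifying the limit of the recursion. Stabilization can be proved by induction on dimension, as in [7], or quoted from Hilbert's basis theorem. The proof above needs neither a chain condition nor a passage to a limit, and it compares only the dimensions of two nested subspaces.

### B. The Size of the Bound

The number $L_n$ is a tower of exponentials whose height grows linearly with $n$, and we do not claim that it is sharp. In computations one stops the recursion at its first repetition. Quantitative results for related problems appear in [13], on pathwise observability of switched systems, and in [14], on the quantum setting of [7].

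### C. Switched Systems and Other Input Sets

The proof of Proposition 1 uses only that the alphabet is finite, that each $V_w$ is a subspace, and that null trajectories can be cut and concatenated. It therefore applies unchanged when the inputs lie in any union of $q$ subspaces. It also applies when $(A,B,C,D)$ switches freely among $q$ modes, with $\mathcal V$ the set of states from which some switching signal and input give zero output forever.

## VI. Conclusions

We have derived the finiteness of the weakly unobservable arrangement, with an explicit stopping time, from one observation about repeated support patterns. The geometric and rank-based conditions of Poe, Mallada and Vidal follow directly, with delay at most $\nu_{2s}$. Their spectral condition holds once finiteness of the strongly reachable set is included in it and periods up to $c(\mathcal T(2s))\,c(\mathcal V(2s))$ are tested.
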